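# Error Bounds at Critical Values and Optimality Conditions for Generic Linear Perturbations of Subanalytic Set-valued Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H:\mathbb R^n\rightrightarrows\mathbb R^p$ be a set-valued map with a closed subanalytic graph. We prove that, for almost every linear map $A$, the inclusion $b\in H(x)+Ax$ has a local error bound with exponent $1/(p+1)$ at every solution and for every right-hand side $b$, including the critical ones. If the graph is convex, the exponent is $1/2$, and on bounded sets the constant does not depend on $b$. Both exponents are optimal. They come from a structure theorem: on bounded sets, the critical points of $H+A$ are joint eigenvalues of $p\times p$ matrices that are Lipschitz functions of the value, and the Lagrange multipliers are eigenvectors. For subanalytic data perturbed in this way, we obtain second-order Dubovitskii–Milyutin conditions that allow equality constraints and non-solid constraint cones. We also obtain growth estimates that are uniform on bounded parts of the Pareto front.

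**Keywords.** Set-valued optimization, error bounds, Sard theorem, second-order asymptotic derivatives, non-solid cones, subanalytic sets, optimality conditions.

**2020 Mathematics Subject Classification:** 49J53, 90C29, 90C46, 32B20.

## 1 Introduction

Let $X=\mathbb R^n$, $Y$ and $Z$ be Euclidean spaces, and let $C\subset Y$ and $D\subset Z$ be closed convex cones, with $C$ pointed and $C\ne\{0\}$. Given maps $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$, a set $Q_0\subset X$ and a point $b\in Z$, we consider the problem

$$(P)\qquad \text{minimize } F(x)\quad\text{subject to}\quad x\in Q_0,\quad b\in G(x)+D.$$

The cone $D$ may have empty interior, so equality constraints are included.

The method of Dubovitskii and Milyutin [6] approximates the objective and the constraints separately. Khan and Tammer [11] carried it out at second order for set-valued data, using asymptotic tangent cones (see [16]). They pass from a derivative of $G$ to feasible points by means of the interior of $D$. Among the matters they leave open are equality constraints, non-solid cones, and sufficient conditions of higher order. All three lead to *error bounds*

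$$d(x,H^{-1}(b))\le L\,d(b,H(x))^{\alpha}.\tag{1}$$

For $H=G+D$, such a bound replaces the interior of $D$. For $H=F+C$, it is the growth estimate that sufficient conditions establish. Later work on necessary conditions usually assumes a bound of this kind or a related qualification condition; see [8, 9, 12].

For subanalytic $H$, Ioffe's Sard theorem [10] gives (1) locally with $\alpha=1$ for almost every $b$. However, the remaining critical values are the ones that optimization produces. Every minimal value of $(P)$ is critical for $F+C$ on the feasible set, and every $b$ at the boundary of feasibility is critical for the constraint map. At such values the Łojasiewicz inequality gives some $\alpha>0$, but it may be very small. It can equal $d^{-p}$ for $p$ polynomial equations of degree $d$ [13]. For linear matrix inequalities it can be exponentially small in the size of the matrices [20].

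We show that a single linear perturbation removes this behavior at all values simultaneously. Let $H:X\rightrightarrows\mathbb R^p$ have a closed subanalytic graph, and put $H_A(x)=H(x)+Ax$. For almost every $A$ and every bounded region there is a constant $L$ with the following property. For each $b$ there are points $c_1,\dots,c_p$ such that

$$|x-c_1|\cdots|x-c_p|\le L\big(|z-b|+\operatorname{sur}H_A(x,z)\big)\tag{2}$$

at all points $(x,z)$ of the graph in that region. Here $\operatorname{sur}$ is the rate of surjection, which for a smooth function of one variable is the absolute value of the derivative. In this sense $H_A$ is nowhere more degenerate than a polynomial of degree $p+1$ in one variable, whatever $n$ and the degrees of the data may be. For almost every $A$ we prove the following.

- The multiplicities of the critical points in any fiber add up to at most $p$. The values at which their sum is at least $j$ form a set of dimension at most $p-j$ (Theorem 3.3).
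- The bound (1) holds near every solution, for every $b$, with $\alpha=1/(p+1)$ (Theorem 4.1).
- If the graph is convex, (1) holds with $\alpha=1/2$, and on bounded sets one constant serves all feasible $b$ (Theorem 4.3). No Slater condition is needed.

All of this follows from an eigenvalue representation of exact and approximate critical points (Theorem 3.1).

The closest earlier results are these. Drusvyatskiy, Ioffe and Lewis [5] treat generic linear perturbations of semialgebraic functions, which correspond to $p=1$. For smooth maps that are generic in the Whitney topology, jets of order $\min\{n,p\}+1$ are $v$-sufficient at each point. This underlies Wan's criteria for Pareto optima [21]; see [14]. Thus the number $p+1$ is familiar from singularity theory. Here it is obtained for nonsmooth set-valued maps, with linear perturbations only, and with a constant in (2) that is uniform in $b$. For a convex body, results of Ewald, Larman, Rogers and Zalgaller show that almost every projection has one-point fibers over the boundary of its image [19, Section 2.3]. Theorem 4.3 supplies the optimal rate for subanalytic bodies.

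The idea of differentiating a degenerate fiber with respect to the linear map comes from work on generic projections of smooth varieties by Mather [15], Ran [17], and Beheshti and Eisenbud [2]. Theorem 3.1 can be read as a nonsmooth Lipschitz version of Mather's infinitesimal stability equation for linear deformations. Its measure estimate is in the spirit of [22].

The paper has seven sections. Section 2 contains definitions and tools. Section 3 proves the eigenvalue representation and (2), and Section 4 derives the error bounds. Sections 5 and 6 apply them to the constraints and to the objective of $(P)$, respectively. Section 7 comments on the hypotheses.

## 2 Preliminaries

We write $|\cdot|$ for Euclidean norms, including the Frobenius norm of a matrix, and we put $d(x,\emptyset)=\infty$. A *scale* is a sequence of pairs $(s_k,t_k)$ of positive numbers with $t_k\to0$ and $s_k/t_k\to0$.

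**Definition 2.1.** *Let $S\subset\mathbb R^N$, $\bar x\in S$ and $u\in\mathbb R^N$.*

1. *The second-order asymptotic tangent cone $\widetilde T^2(S,\bar x,u)$ consists of all $w$ such that $\bar x+s_ku+s_kt_kw_k\in S$ for some scale and some $w_k\to w$. The set $S$ is asymptotically derivable at $(\bar x,u)$ if, for each such $w$, every scale can be used.*
2. *The cone $IT(S,\bar x)$ consists of all $w$ such that $\bar x+t_kw_k\in S$ for large $k$ whenever $t_k\downarrow0$ and $w_k\to w$.*
3. *The Fréchet normal cone $\widehat N(S,\bar x)$ consists of all $\nu$ with $\langle\nu,x-\bar x\rangle\le o(|x-\bar x|)$ for $x\in S$. The limiting normal cone $N(S,\bar x)$ consists of the limits of Fréchet normals at points of $S$ tending to $\bar x$.*

For a set-valued map $H$ and a set $W$ we write $H[W]^-=\{x\mid H(x)\cap W\ne\emptyset\}$ and $H^{-1}(b)=H[\{b\}]^-$.

**Definition 2.2.** *Let $H:X\rightrightarrows\mathbb R^p$ have a closed graph and let $(\bar x,\bar z)\in\operatorname{gph}H$.*

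(i) *The coderivative is $D^*H(\bar x,\bar z)(\lambda)=\{\xi\mid(\xi,-\lambda)\in N(\operatorname{gph}H,(\bar x,\bar z))\}$, and*
$$\operatorname{sur}H(\bar x,\bar z)=\inf\{|\xi|\mid \xi\in D^*H(\bar x,\bar z)(\lambda),\ |\lambda|=1\}.$$
*The point $(\bar x,\bar z)$ is critical if this number is zero.*

(ii) *The multiplicity $m(\bar x,\bar z)$ is the least integer $m\ge0$ such that, for some $L>0$,*
$$|x-\bar x|^m\le L\big(|z-\bar z|+\operatorname{sur}H(x,z)\big)$$
*for all $(x,z)\in\operatorname{gph}H$ near $(\bar x,\bar z)$. Here $0^0=1$, and the multiplicity is infinite if there is no such $m$.*

(iii) *The second-order asymptotic derivative $D^2H(\bar x,\bar z,u,v)$ is the map with graph $\widetilde T^2(\operatorname{gph}H,(\bar x,\bar z),(u,v))$.*

(iv) *The second-order asymptotic derivative of weight $m$ is defined as follows: $z\in D^2_mH(\bar x,\bar z,u)(w)$ if, for some scale and some $(w_k,z_k)\to(w,z)$,*
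$$\bar z+s_k^{m+1}t_kz_k\in H(\bar x+s_ku+s_kt_kw_k).$$

**Remark 2.1.** The derivative in (iii) is the one used in [11], and $D^2_0H(\bar x,\bar z,u)=D^2H(\bar x,\bar z,u,0)$. The function $\operatorname{sur}H$ is lower semicontinuous on the graph, and the infimum defining it is attained when finite. Hence the multiplicity is zero exactly at the noncritical points. By the Mordukhovich criterion [18, Theorem 9.43], these are the points of metric regularity.

We shall produce nearly critical points by penalization.

**Lemma 2.1.** *Let $H$ have a closed graph, let $H(x)\ne\emptyset$, and let $b\in\mathbb R^p$. Let $\chi:[0,\infty)\to[0,\infty)$ be $\sigma$-Lipschitz, with $\chi(0)=0$ and $\chi(s)\to\infty$ as $s\to\infty$. Then $|z'-b|+\chi(|x'-x|)$ attains its minimum over $(x',z')\in\operatorname{gph}H$, and the minimum is at most $d(b,H(x))$. At a minimizer, either $z'=b$ or $\operatorname{sur}H(x',z')\le\sigma$.*

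*Proof.* The function is Lipschitz and coercive, and taking $x'=x$ gives the upper bound. If $z'\ne b$ at a minimizer, Fermat's rule [18, Theorem 8.15] gives a limiting normal $(\xi,-\lambda)$ with $\lambda=(z'-b)/|z'-b|$ and $|\xi|\le\sigma$. □

We call $H$ *subanalytic* if its graph is closed and subanalytic. This includes every map with a closed semialgebraic graph. We use *definable* to mean globally subanalytic. Semialgebraic sets and bounded subanalytic sets are definable. The following facts are standard [3].

- Sets obtained from definable sets by first-order formulas are definable, and definable set-valued maps have definable selections on their domains.
- The members of a definable family have a bounded number of connected components.
- The boundary of a definable set is a null set. A definable function on $\mathbb R^N$ is $C^1$ outside a closed null set.
- A definable set of dimension $d$ has Hausdorff dimension $d$. It contains the image of a definable $C^1$ embedding of an open $d$-cube.

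We also need two deeper results.

**Preparation theorem** ([4, Theorem 2.1]). *Let $f:\mathbb R\times\mathbb R^k\to\mathbb R$ be definable. Then $\mathbb R\times\mathbb R^k$ is covered by finitely many definable sets, on each of which*
$$f(t,s)=|t-\theta(s)|^{\alpha}\,g(s)\,u(t,s),\qquad t\ne\theta(s),\qquad |u(t,s)-1|<\tfrac12,$$
*with a rational number $\alpha$ and definable functions $\theta,g,u$.*

**Finiteness principle** (Fefferman and Shvartsman [7]). *Let $\Gamma$ assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. If $\Gamma$ has a $T$-Lipschitz selection on every subset of at most $2^d$ points, then it has a $\gamma T$-Lipschitz selection on the whole space, where $\gamma\ge1$ depends only on $d$.*

The preparation theorem shows that logarithmic derivatives are rarely large.

**Lemma 2.2.** *Let $f:\mathbb R^N\times\mathbb R^k\to\mathbb R$ be definable and let $R>0$. There is $K$ such that, for all $s\in\mathbb R^k$, $\tau>0$ and $i\le N$, the set of $a\in[-R,R]^N$ at which $\partial f/\partial a_i$ exists and*
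$$|\partial f(a,s)/\partial a_i|>\tau|f(a,s)|$$
*has measure at most $K/\tau$.*

*Proof.* By Fubini's theorem we may treat the other coordinates of $a$ as parameters. So let $N=1$, and write $t$ for $a$. Intersect the set in question with one of the sets in the preparation theorem. Up to finitely many points, the result is a union of open intervals on which $f(\cdot,s)$ is $C^1$. Their number is bounded independently of $(s,\tau)$.

Let $I$ be such an interval. The strict inequality forces $g(s)\ne0$, so $f(\cdot,s)$ has no zero in $I$. The derivative of $\log|f|$ on $I$ has constant sign and absolute value greater than $\tau$. Since $\theta(s)\notin I$, the quantity $|t-\theta(s)|$ varies by a factor of at most $2$ on the middle third of $I$. Therefore $\tau|I|/3\le|\alpha|\log2+\log3$. □

## 3 Critical Points as Eigenvalues

From now on $H:X\rightrightarrows\mathbb R^p$ is subanalytic, and $H_A(x)=H(x)+Ax$ for $A=(a_{lj})\in\mathbb R^{p\times n}$. We start with the structure theorem.

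**Theorem 3.1.** *For every $R\ge1$ there is $K$ such that, for every $T>0$, all $A$ with $|A|\le R$ outside a set of measure at most $K/T$ have the following property. There are maps $M_1,\dots,M_n:\mathbb R^p\to\mathbb R^{p\times p}$, bounded by $T$ and $T$-L ipschitz, such that*

$$|M_j(z)\lambda-x_j\lambda|\le T|\xi|\qquad(j=1,\dots,n)\tag{3}$$

*whenever $z\in H_A(x)$, $|x|<R$, $|z|<R$ and $\xi\in D^*H_A(x,z)(\lambda)$.*

*If the graph of $H$ is semialgebraic, then $K$ depends only on $n$, $p$, $R$, and the number and degrees of the polynomials describing it.*

*Proof.* For $|A|\le R$, let $\mathcal N(A)$ be the set of quadruples $(x,z,\xi,\lambda)$ with
$$z\in H_A(x),\quad |x|,|z|<R,\quad|\lambda|=1,\quad(\xi,-\lambda)\in\widehat N(\operatorname{gph}H_A,(x,z)).$$
The last condition is equivalent to

$$(\xi-A^\top\lambda,-\lambda)\in\widehat N(\operatorname{gph}H,(x,z-Ax)).\tag{4}$$

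Only a bounded part of $\operatorname{gph}H$ is involved, so the family $\mathcal N(A)$ is definable.

*Step 1: finitely many quadruples.* Put $N=2^{p^2}$ and $q=Np^2+N+1$. Call a $q$-tuple of quadruples $(x^i,z^i,\xi^i,\lambda^i)\in\mathcal N(A)$ *$T$-solvable* if there are matrices $M^i_j$ such that, for all $i,k,j$,

$$|M^i_j|\le T,\qquad |M^i_j-M^k_j|\le T|z^i-z^k|,\qquad |M^i_j\lambda^i-x^i_j\lambda^i|\le T|\xi^i|.\tag{5}$$

Let $\mathcal B_T$ be the set of $A$ for which some $q$-tuple is not $T$-solvable. We claim that $\mathcal B_T$ has measure at most $K_0/T$, with $K_0$ independent of $T$.

For $A\in\mathcal B_T$, select such a tuple as a definable function of $(A,T)$, and extend this function by zero elsewhere. Fix $T$ and put $\tau=T/(\sqrt p\,R)$. Write $\partial_{lj}=\partial/\partial a_{lj}$. Apply Lemma 2.2, with $T$ as the parameter, to all coordinates of $x^i$, $z^i$ and $z^i-z^k$. Outside a set of measure at most $K_0/T$, each $A\in\mathcal B_T$ is an interior point of $\mathcal B_T$, the selected tuple is $C^1$ near $A$, and

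$$|\partial_{lj}x^i|\le\tau R,\qquad|\partial_{lj}z^i|\le\tau R,\qquad|\partial_{lj}(z^i-z^k)|\le\tau|z^i-z^k|.\tag{6}$$

Suppose that such an $A$ exists. Near it, the map $A\mapsto(x^i,z^i-Ax^i)$ takes values in the fixed set $\operatorname{gph}H$. Its partial derivative
$$\big(\partial_{lj}x^i,\ \partial_{lj}z^i-A\,\partial_{lj}x^i-x^i_je_l\big)$$
is therefore orthogonal to the Fréchet normal in (4). The terms containing $A$ cancel, leaving

$$\langle\lambda^i,\partial_{lj}z^i\rangle-x^i_j\lambda^i_l=\langle\xi^i,\partial_{lj}x^i\rangle.\tag{7}$$

Let $M^i_j$ be the matrix whose $l$-th row is $\partial_{lj}z^i$. Then (6) and (7) give (5), contrary to the choice of the tuple. This proves the claim.

*Step 2: all quadruples.* Fix $A\notin\mathcal B_T$ and $j$. Let $E$ be the set of all $z$ that occur in $\mathcal N(A)$. For $z\in E$, let $\Gamma(z)$ be the compact convex set of matrices $M$ with $|M|\le T$ and
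$$|M\lambda-x_j\lambda|\le T|\xi|\quad\text{for all }(x,z,\xi,\lambda)\in\mathcal N(A).$$

Take $z_1,\dots,z_N\in E$. To each quadruple over some $z_k$, associate the set of $N$-tuples of matrices that are bounded by $T$, are $T$-Lipschitz with respect to $z_1,\dots,z_N$, and satisfy the inequality of this quadruple at $z_k$. These are compact convex subsets of $\mathbb R^{Np^2}$.

Any $Np^2+1$ of these sets intersect. Indeed, add one quadruple over each $z_k$ to the corresponding quadruples and use (5), which assigns equal matrices to equal values of $z$. By Helly's theorem, all the sets have a common point. Thus $\Gamma$ has nonempty values, and it has a $T$-Lipschitz selection on any $N$ points.

The finiteness principle gives a $\gamma T$-Lipschitz selection $M_j$ on $E$. Extend it to $\mathbb R^p$ by Kirszbraun's theorem, and project the values onto the ball of radius $T$. (If $E$ is empty, take $M_j=0$.) By homogeneity, (3) holds for all Fréchet normals, the case $\lambda=0$ being trivial. By continuity of $M_j$, it holds for all limiting normals. Replacing $T$ by $T/\gamma$ proves the first assertion.

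For the last assertion, treat the coefficients of the polynomials as further parameters in Step 1. □

**Definition 3.1.** *A matrix $A$ is typical for $H$ if, for every $R$, there are $T$ and maps $M_j$ as in Theorem 3.1.*

Letting $T\to\infty$ for each integer $R$, we see that almost every $A$ is typical.

The matrices $M_j(z)$ need not commute. Their approximate joint eigenvalues are nevertheless controlled by $p$ points.

**Lemma 3.1.** *Let $M_1,\dots,M_n$ be $p\times p$ matrices of operator norm at most $T$, where $T\ge R$. Put*
$$e_M(x)=\min_{|\lambda|=1}\max_j|M_j\lambda-x_j\lambda|.$$
*There are points $c_1,\dots,c_p$ with $|c_i|\le R$ such that*
$$\prod_{i=1}^p|x-c_i|\le\kappa\,T^{p-1}e_M(x)\qquad(|x|\le R),$$
*where $\kappa$ depends only on $n$ and $p$.*

*Proof.* Let $c$ minimize $e_M$ on the ball $|x|\le R$, and let $v$ be a unit vector at which $e_M(c)$ is attained. Denote the $j$-th coordinate of $c$ by $c^{(j)}$, and put
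$$M'_j=M_j-(M_jv-c^{(j)}v)v^\top.$$
Then $M'_jv=c^{(j)}v$, and $M'_j-M_j$ has norm at most $e_M(c)\le2T$. Hence $M_j'$ has norm at most $3T$, and $e_{M'}\le2e_M$ on the ball. For $p=1$ this proves the lemma with $c_1=c$.

Let $p>1$. Let $\Pi$ be the orthogonal projection onto $v^\perp$, and put $\bar M_j=\Pi M_j'|_{v^\perp}$. Fix $x$ in the ball, and let $e=e_{M'}(x)$ be attained at $\lambda=\beta v+\mu$, where $\mu\perp v$. We have
$$(M'_j-x_jI)\lambda=\beta(c^{(j)}-x_j)v+(M'_j-x_jI)\mu.$$
Applying $\Pi$ gives $|\mu|\,e_{\bar M}(x)\le e$. The identity also gives $|\beta|\,|c^{(j)}-x_j|\le e+4T|\mu|$. Since $|\beta|+|\mu|\ge1$ and $|c^{(j)}-x_j|\le2T$, we obtain $|c^{(j)}-x_j|\le e+6T|\mu|$. As $e_{\bar M}(x)\le4T$, it follows that
$$|x-c|\,e_{\bar M}(x)\le10\sqrt n\,Te\le20\sqrt n\,T\,e_M(x).$$
Take $c_1=c$ and apply induction to $\bar M$. □

We can now prove the inequality announced in the introduction.

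**Theorem 3.2.** *Let $A$ be typical for $H$ and let $R\ge1$. There is $L$ such that, for every $b\in\mathbb R^p$, there are points $c_1,\dots,c_p$ with $|c_i|\le R$ for which (2) holds at all $(x,z)\in\operatorname{gph}H_A$ with $|x|,|z|<R$.*

*Proof.* We may assume $T\ge R$. If $|\lambda|=1$ and $\xi\in D^*H_A(x,z)(\lambda)$, then (3) gives

$$|M_j(b)\lambda-x_j\lambda|\le T(|z-b|+|\xi|).\tag{8}$$

Apply Lemma 3.1 to the matrices $M_j(b)$, and take $L=\kappa T^p$. □

The next result is a Sard theorem of higher order. For typical $A$, its case $j=1$ recovers the dimension bound of [10].

**Theorem 3.3.** *Let $A$ be typical for $H$. Let $\mu(b)$ be the sum of the multiplicities $m(x,b)$ of $H_A$ over all $x\in H_A^{-1}(b)$. Then $\mu(b)\le p$ for every $b$. For $1\le j\le p$, the set $\{b\mid\mu(b)\ge j\}$ has Hausdorff dimension at most $p-j$.*

*Proof.* If $|x|,|b|<R$, then by (2) the multiplicity $m(x,b)$ is at most the number of indices $i$ with $c_i=x$. Since $R$ is arbitrary, $\mu(b)\le p$.

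Fix an integer $R\ge\max\{1,|A|\}$. Let $S$ be the set of $b$ with $|b|<R$ whose multiplicities at points $|x|<R$ add up to at least $j$. At most $p$ points contribute to this sum, each at most $p$, so $S$ is definable. It suffices to show that $d=\dim S\le p-j$. We may assume $d\ge1$. Let $\zeta$ be a definable $C^1$ embedding of an open $d$-cube $U$ into $S$.

We claim that for almost every $a\in U$ there is $T'$ such that

$$|\zeta'(a)^\top\lambda|\le T'\big(|z-\zeta(a)|+|\xi|\big)\quad\text{for all }(x,z,\xi,\lambda)\in\mathcal N(A).\tag{9}$$

Where (9) fails, select a violating quadruple as a definable function of $(a,T')$. Since $(x,z)\in\operatorname{gph}H_A$, differentiation with respect to $a_i$, as in Step 1 above, gives almost everywhere
$$\langle\lambda,\partial_i\zeta\rangle=\langle\xi,\partial_ix\rangle-\langle\lambda,\partial_i(z-\zeta)\rangle.$$
Apply Lemma 2.2 to the coordinates of $x$ and $z-\zeta$, with $\tau=T'/(\sqrt d\,R)$. Outside a set of measure $O(1/T')$, the selected quadruple would satisfy (9). Hence (9) fails only on a set of measure $O(1/T')$, which proves the claim.

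Fix such an $a$. Inequality (9) extends to limiting normals by continuity. Put $b=\zeta(a)$ and $\eta=|z-b|+|\xi|$. Let $\Pi$ be the orthogonal projection onto $V=\ker\zeta'(a)^\top$, a space of dimension $p-d$. By (9) and (8), uniformly over all unit multipliers $\lambda$,
$$|\lambda-\Pi\lambda|=O(\eta),\qquad|\Pi M_i(b)\Pi\lambda-x_i\Pi\lambda|=O(\eta)\quad(i=1,\dots,n).$$
Thus $|\Pi\lambda|\ge1/2$ when $\eta$ is small. In particular $V\ne\{0\}$, because there is a critical point over $b$. Lemma 3.1, applied in $V$, gives (2) at this $b$ with only $p-d$ factors. Therefore $j\le p-d$. □

## 4 Error Bounds

We begin with general graphs. Estimate (10) below is of the pseudo-subregularity type that Gfrerer [8] uses as a qualification condition.

**Theorem 4.1.** *Let $A$ be typical for $H$.*

(i) *Let $b\in H_A(\bar x)$ and $m=m(\bar x,b)\le p$. There is $L$ such that, for all $x$ near $\bar x$,*

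$$|x-\bar x|^m\,d(x,H_A^{-1}(b))\le L\,d(b,H_A(x)).\tag{10}$$

*In particular, (1) holds for $H_A$ near $\bar x$ with $\alpha=1/(m+1)$, and hence with $\alpha=1/(p+1)$.*

(ii) *For every $R\ge 1$ there are $L,\varepsilon_0>0$ with the following property. If $|x|,|b|\le R$ and $\varepsilon=d(b,H_A(x))\le\varepsilon_0$, then the residual $d(b,H_A(\cdot))$ has a local minimizer $x'$, with value at most $\varepsilon$, such that $|x'-x|\le L\varepsilon^{1/(p+1)}$. If $H_A$ maps open sets to open sets, then $b\in H_A(x')$.*

*Proof.* (i) Let $L_0$ be the constant in Definition 2.2(ii). Let $t=|x-\bar x|>0$ be small, and put
$$\varepsilon=d(b,H_A(x)),\qquad\sigma=(t/2)^m/(3L_0).$$
It suffices to show that $d(x,H_A^{-1}(b))\le2\varepsilon/\sigma$. This is clear if $\varepsilon\ge\sigma t/2$.

Otherwise, Lemma 2.1 with $\chi(s)=\sigma s$ gives $(x',z')$ with $|x'-x|\le\varepsilon/\sigma<t/2$ and $|z'-b|<\sigma t/2\le\sigma$. For small $t$, this point lies in the neighborhood of Definition 2.2(ii). If $z'\ne b$, then
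$$(t/2)^m\le|x'-\bar x|^m\le2L_0\sigma=\tfrac23(t/2)^m,$$
which is impossible. So $z'=b$, and (10) follows. The last assertion holds because $d(x,H_A^{-1}(b))\le|x-\bar x|\le 1$.

(ii) We may assume $\varepsilon>0$. Take $L_0\ge1$ and $c_1,\dots,c_p$ from Theorem 3.2, for the radius $R+2$. Put $\rho=(3L_0\varepsilon)^{1/(p+1)}$ and $\sigma=\varepsilon/\rho$, and choose $\varepsilon_0$ so that $(2p+1)\rho\le1$. Let $J$ be the union of the open intervals of radius $\rho$ about the numbers $|c_i-x|$.

Apply Lemma 2.1 with $\chi(s)=\sigma\operatorname{meas}([0,s]\setminus J)$. The minimizer satisfies $|z'-b|\le\varepsilon$ and $|x'-x|\le(2p+1)\rho$. If $z'=b$, we are done. Otherwise
$$\prod_i|x'-c_i|\le L_0(\varepsilon+\sigma)\le2L_0\sigma<\rho^p.$$
Then $|x'-c_i|<\rho$ for some $i$, so $|x'-x|\in J$. The penalty is therefore constant near $x'$, and $x'$ is a local minimizer of the residual. This case cannot occur if $H_A$ is open, since the image of each neighborhood of $x'$ would contain points closer to $b$ than $z'$ is. □

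The eigenvector in (3) gives a better exponent at points where the range has a supporting hyperplane.

**Theorem 4.2.** *Let $A$ be typical for $H$ and let $R\ge1$. There is $L$ with the following property. Let $b\in H_A(\bar x)$ with $|\bar x|,|b|\le R$. Suppose that, for some unit vector $\bar\lambda$, we have $\langle\bar\lambda,z-b\rangle\ge0$ for all $z\in H_A(X)$. Then*
$$|x-\bar x|^2\le L\,d(b,H_A(x))\qquad(|x|\le R).$$

*Proof.* We may assume that $t=|x-\bar x|>0$ and $d(b,H_A(x))<1$. Take any $\delta$ with $d(b,H_A(x))<\delta\le1$, and minimize
$$\langle\bar\lambda,z'-b\rangle+|z'-b|^2+8\delta t^{-2}|x'-x|^2$$
over $(x',z')\in\operatorname{gph}H_A$. All three terms are nonnegative, and the minimum is attained and is at most $2\delta$. A minimizer therefore satisfies $|z'-b|\le\sqrt{2\delta}$ and $|x'-x|\le t/2$. Fermat's rule gives $\xi\in D^*H_A(x',z')(\lambda)$ with
$$\lambda=\bar\lambda+2(z'-b),\qquad|\xi|\le8\delta/t.$$

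Use (3) for the radius $2R+2$. Since $0\in D^*H_A(\bar x,b)(\bar\lambda)$, we have $M_j(b)\bar\lambda=\bar x_j\bar\lambda$. Consequently
$$(\bar x_j-x_j')\bar\lambda=(M_j(b)-M_j(z'))\bar\lambda+(M_j(z')-x_j'I)(\bar\lambda-\lambda)+(M_j(z')-x_j'I)\lambda.$$
It follows that $t/2\le|x'-\bar x|\le L_1(\sqrt\delta+\delta/t)$, where $L_1$ depends only on $n$, $R$ and $T$. Hence $t^2\le\max\{16L_1^2,4L_1\}\,\delta$. Now let $\delta$ decrease to $d(b,H_A(x))$. □

For convex graphs this yields a bound of Hoffman type, with one constant for interior and boundary values of $b$.

**Theorem 4.3.** *Let $H$ be subanalytic with a convex graph. For almost every $A$ and every $R\ge1$ there is $L$ such that*
$$d(x,H_A^{-1}(b))\le L\,d(b,H_A(x))^{1/2}$$
*whenever $|x|,|b|\le R$ and $b\in H_A(x_0)$ for some $x_0$ with $|x_0|\le R$.*

*Proof.* Let $H^k$ be the map whose graph is the intersection of $\operatorname{gph}H$ with the closed ball of radius $k$. Almost every $A$ is typical for all $H^k$, $k\in\mathbb N$.

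We may assume that $0<\delta=d(b,H_A(x))<1$. Let $z\in H_A(x)$ be nearest to $b$. For some $k$ depending only on $A$ and $R$, both $(x,z)$ and $(x_0,b)$ lie in $\operatorname{gph}H^k_A$. We may therefore assume that the graph is compact. Let $L_0$ be the constant of Theorem 4.2 for a ball containing it.

Lemma 2.1 with $\chi(s)=\sqrt\delta\,s$ gives $(x',z')$ with $|x'-x|\le\sqrt\delta$ and $|z'-b|\le\delta$. If $z'=b$, we are done. Otherwise there are a unit vector $\lambda$ and $\xi\in D^*H_A(x',z')(\lambda)$ with $|\xi|\le\sqrt\delta$.

Let $s\ge0$ be maximal such that $\bar b=z'-s\lambda\in H_A(X)$, and choose $\bar x$ with $\bar b\in H_A(\bar x)$. The point $\bar b$ is on the boundary of the convex set $H_A(X)$, so Theorem 4.2 applies at $(\bar x,\bar b)$. As $(\xi,-\lambda)$ is normal to a convex set,
$$s=\langle\lambda,z'-\bar b\rangle\le\langle\xi,x'-\bar x\rangle\le\sqrt\delta\,\sqrt{L_0s}.$$
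Thus $s\le L_0\delta$. Theorem 4.2 now gives $|x'-\bar x|^2\le L_0^2\delta$ and $|x_0-\bar x|^2\le L_0(L_0+1)\delta$. Hence $|x-x_0|\le2(L_0+1)\sqrt\delta$. □

The following examples show that the preceding bounds cannot be improved.

**Example 4.1.** (1). Let $n=1$ and
$$H(x)=\{z\in\mathbb R^p\mid x^{p+1}+z_px^{p-1}+\dots+z_2x+z_1=0\}.$$
For $A=(a_1,\dots,a_p)^\top$ and $a_0=0$, the inclusion $z\in H_A(x)$ reads
$$x^{p+1}-a_px^p+\sum_{l=1}^p(z_l-a_{l-1})x^{l-1}=0.$$
For every $A$ there is a value $z=b$ for which this polynomial is $(x-c)^{p+1}$, where $c=a_p/(p+1)$. Then $H_A^{-1}(b)=\{c\}$, and $d(b,H_A(x))$ is comparable to $|x-c|^{p+1}$ near $c$. So no choice of $A$ improves the exponent $1/(p+1)$.

(2). Let $r_1,\dots,r_k$ be positive integers with sum $j\le p$. Choose disjoint blocks of $r_1,\dots,r_k$ coordinates of $z$. Let $H(x)$ consist of all $z$ such that, for some $i$, the $i$-th block satisfies the equation of (1) with $r_i$ in place of $p$. For almost every $A$, the resulting points $c_1,\dots,c_k$ are distinct. On an affine space of values $b$ of dimension $p-j$, the residual has order $r_i+1$ at $c_i$. By (10), $m(c_i,b)\ge r_i$. Thus both bounds in Theorem 3.3 are attained.

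(3). If the graph of $H$ is the unit disk, the exponent $1/2$ in Theorem 4.3 is optimal for every $A$.

(4). If the graph is $\{(0,0),(1,0)\}$, $R=2$ and $0<|A|<2$, then (3) forces $M_1(0)=0$ and $M_1(A)=1$. Hence $T\ge1/|A|$, so the rate $K/T$ in Theorem 3.1 is optimal.

**Remark 4.1.** Let $S$ be a closed convex semialgebraic set, for instance the cone of positive semidefinite matrices. Take $H(x)=\{0\}$ on $S$ and $H(x)=\emptyset$ elsewhere. For almost every $A$, Theorem 4.3 gives
$$d\big(x,\{x'\in S\mid Ax'=b\}\big)\le L|Ax-b|^{1/2}$$
uniformly for $x$ in a bounded part of $S$ and $b$ in the image of that part. This may be compared with the worst-case exponents in [20].

## 5 Optimality Conditions by the Dubovitskii–Milyutin Approach

Let $Q\subset X$, $\bar x\in Q$ and $\bar y\in F(\bar x)$. The pair $(\bar x,\bar y)$ is a *minimizer* of $F$ on $Q$ if $F(Q)\cap(\bar y-C)=\{\bar y\}$. For solid $C$, it is a *weak minimizer* if $F(Q)\cap(\bar y-\operatorname{int}C)=\emptyset$. The local notions are obtained by intersecting $Q$ with a neighborhood of $\bar x$.

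Put $F_+(x)=F(x)+C$. This map has the *Aubin property* around $(\bar x,\bar y)$ if there is $\ell$ such that $d(y,F_+(x'))\le\ell|x-x'|$ for all $x,x'$ near $\bar x$ and all $y\in F_+(x)$ near $\bar y$.

In this section $H(x)=G(x)+D$ for $x\in Q_0$, and $H(x)=\emptyset$ otherwise. We assume that $H$ is subanalytic and put $p=\dim Z$. When $G$ is replaced by $G+A$, the feasible set of $(P)$ is $Q=H_A^{-1}(b)$. Our first result is a Lyusternik theorem that holds for every $b$.

**Theorem 5.1.** *Let $A$ be typical for $H$, let $b\in Z$, $\bar x\in Q$ and $u\ne0$. For every integer $m\ge m(\bar x,b)$, and in particular for $m=p$,*
$$\widetilde T^2(Q,\bar x,u)=D^2_mH_A(\bar x,b,u)[\{0\}]^-.$$

*Proof.* For the inclusion $\subset$, take $z_k=0$ in Definition 2.2(iv). Conversely, let $x_k=\bar x+s_ku+s_kt_kw_k$ with $w_k\to w$ and $d(b,H_A(x_k))=o(s_k^{m+1}t_k)$. For large $k$ we have $s_k|u|/2\le|x_k-\bar x|\le1$. By (10), $d(x_k,Q)=o(s_kt_k)$. Hence $w\in\widetilde T^2(Q,\bar x,u)$. □

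Combining this with the argument of [11, Theorem 4.1] gives a condition that needs no interior of $D$, and no Aubin property or derivability of $G$.

**Theorem 5.2.** *Let $A$ be typical for $H$, let $b\in Z$, and let $C$ be solid. Let $(\bar x,\bar y)$ be a local weak minimizer of $F$ on $Q$, and let $u\ne0$ and $v\in-C$. Assume that $F_+$ has the Aubin property around $(\bar x,\bar y)$ and that its graph is asymptotically derivable at $((\bar x,\bar y),(u,v))$. Then*

$$D^2F_+(\bar x,\bar y,u,v)[IT(-C,v)]^-\ \cap\ D^2_pH_A(\bar x,b,u)[\{0\}]^-=\emptyset.\tag{11}$$

*Proof.* Suppose that $w$ belongs to both sets, and take $y\in D^2F_+(\bar x,\bar y,u,v)(w)\cap IT(-C,v)$. Theorem 5.1 gives feasible points $x_k=\bar x+s_ku+s_kt_kw_k$ with $w_k\to w$. By derivability, the same scale can be used for $F_+$. So there are $(w_k',y_k')\to(w,y)$ with
$$\bar y+s_kv+s_kt_ky_k'\in F_+(\bar x+s_ku+s_kt_kw_k').$$
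The Aubin property then gives $y_k\to y$ with $\bar y+s_k(v+t_ky_k)\in F(x_k)+C$.

Fix $e\in\operatorname{int}C$. Since $y_k+e/k\to y$, we have $v+t_k(y_k+e/k)\in-C$ for large $k$, and hence $v+t_ky_k\in-\operatorname{int}C$. Thus $F(x_k)$ meets $\bar y-\operatorname{int}C$, which contradicts local weak minimality. □

**Remark 5.1.** The weight $p$ in (11) cannot be lowered. Take $G$ to be the map of Example 4.1(1), with $D=\{0\}$ and $Q_0=\mathbb R$, so that $Q=\{c\}$. Let $F(x)=\{-x\}$, $C=\mathbb R_+$, $u=1$ and $v=-1$. The first set in (11) is $\mathbb R$. Since $s_k^{p+1}=o(s_k^pt_k)$, we have $0\in D^2_{p-1}H_A(c,b,1)(0)$, whatever $A$ is.

## 6 Lagrange Multipliers Rule and the Direct Approach

We now leave the constraints unchanged and perturb the objective. Let $Q$ be the feasible set, and put $H(x)=F(x)+C$ for $x\in Q$ and $H(x)=\emptyset$ otherwise. We assume that $H$ is subanalytic and put $p=\dim Y$. The cone $C$ need not be solid. If it is solid, both theorems below also hold for weak minimizers.

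If $(\bar x,\bar y)$ is a minimizer of $F+A$ on $Q\cap U$, then, since $C$ is pointed,

$$\bar y-te\notin H_A(U)\qquad\text{for all }t>0\tag{12}$$

and any $e\in C\setminus\{0\}$. For weak minimizers the same holds with $e\in\operatorname{int}C$.

The existence of a multiplier in the next theorem is the known coderivative form of Fermat's rule; see [1]. The new part is its description as an eigenvector.

**Theorem 6.1.** *Let $A$ be typical for $H$, let $R\ge1$, and take $M_j$ and $L$ from Theorems 3.1 and 3.2. Consider the local minimizers $(\bar x,\bar y)$ of $F+A$ on $Q$ with $|\bar x|,|\bar y|<R$.*

(i) *Each has a unit multiplier $\lambda$, nonnegative on $C$, with $0\in D^*H_A(\bar x,\bar y)(\lambda)$. Every such multiplier satisfies*
$$M_j(\bar y)\lambda=\bar x_j\lambda\qquad(j=1,\dots,n).$$

(ii) *Multipliers chosen at distinct local minimizers with the same value are linearly independent.*

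(iii) *For every $b\in Y$ and $\varepsilon\ge0$, those $\bar x$ with $|\bar y-b|\le\varepsilon$ lie in $p$ closed balls of radius $(L\varepsilon)^{1/p}$.*

*Proof.* By (12), $H_A$ is not metrically regular at $(\bar x,\bar y)$, so $\lambda$ exists by Remark 2.1. The graph is invariant under addition of $\{0\}\times C$. Hence the vector $\lambda$ in any Fréchet normal $(\xi,-\lambda)$ is nonnegative on $C$, and the same holds for limiting normals. The eigenvalue equation is (3) with $\xi=0$. Part (ii) follows because joint eigenvectors with distinct joint eigenvalues are independent. Part (iii) is (2) with $\operatorname{sur}H_A=0$. □

Finally, we obtain growth estimates in the image space whose constants do not deteriorate along the front.

**Theorem 6.2.** *Let $A$ be typical for $H$ and let $R\ge1$. There is $L$ such that every global minimizer $(\bar x,\bar y)$ of $F+A$ on $Q$ with $|\bar x|,|\bar y|\le R$ has the following properties.*

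(i) *There are points $c_1,\dots,c_p$, one of which is $\bar x$, such that*
$$\min_i|x-c_i|\cdot\prod_{i=1}^p|x-c_i|\le L\,d(\bar y,F(x)+Ax+C)\qquad(x\in Q,\ |x|\le R).$$

(ii) *If $\bar y$ minimizes a nonzero linear functional over $H_A(X)$, which is always the case when $\operatorname{gph}H$ is convex, then*
$$|x-\bar x|^2\le L\,d(\bar y,F(x)+Ax+C)\qquad(x\in Q,\ |x|\le R).$$

*Proof.* (i) Take $L_0$ and the points $c_i$ from Theorem 3.2, for $b=\bar y$ and the radius $R'=R+3$. Since $(\bar x,\bar y)$ is critical, $\bar x$ is one of the $c_i$. We may assume that $\delta=\min_i|x-c_i|>0$ and $d(\bar y,H_A(x))<1$. Take any $\varepsilon$ with $d(\bar y,H_A(x))<\varepsilon\le1$, and put $\rho=\delta/(4R')\le\min\{1/2,\delta/2\}$.

By (12), there is $y'\notin H_A(X)$ with $|y'-\bar y|<\varepsilon$ and $d(y',H_A(x))<\varepsilon$. Apply Lemma 2.1 to $y'$, with $\chi(s)=\varepsilon s/\rho$. The case $z'=y'$ is excluded, so
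$$|x'-x|\le\rho,\qquad|z'-\bar y|\le2\varepsilon,\qquad\operatorname{sur}H_A(x',z')\le\varepsilon/\rho.$$
Therefore
$$2^{-p}\prod_i|x-c_i|\le\prod_i|x'-c_i|\le L_0(2\varepsilon+\varepsilon/\rho)\le8L_0R'\varepsilon/\delta.$$
Let $\varepsilon$ decrease to $d(\bar y,H_A(x))$.

(ii) This is Theorem 4.2. In the convex case, (12) places $\bar y$ on the boundary of the convex set $H_A(X)$. □

Thus, for a convex subanalytic problem with any number of objectives, almost every linear perturbation gives second-order growth at all minimizers at once.

## 7 Concluding Remarks

After one generic linear perturbation, the exponent of the error bounds for a subanalytic set-valued map is bounded in terms of the dimension of its range space alone, and for a convex graph it is at least $1/2$. This extends the scheme of [11] to equality constraints and non-solid cones, for all right-hand sides.

The results concern finite-dimensional spaces and almost every $A$. They say nothing about a prescribed perturbation such as $A=0$. The proofs apply unchanged to closed graphs whose intersections with balls are definable in a polynomially bounded o-minimal structure, since the preparation theorem of [4] holds there with real exponents. We have not estimated how $K$ in Theorem 3.1 grows with the degrees of the data, and we do not know whether the uniform inequality (2) holds for arbitrary $C^\infty$ maps.
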